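# A Sharp Identifiability Threshold for Factorized Interaction Models with Random Group Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized interaction models write the matrix of pairwise interactions as the off-diagonal part of $\sum_{k=1}^K a_ka_k^T$, and interpret each sparse factor $a_k$ as a module of interacting features. We determine how many factors can be identified when their supports are random and their nonzero values are generic. Let $p$ features form $m$ disjoint groups of equal size. Let each factor be active on each group independently with probability $\theta$, where $C_\varepsilon\log^2p/m\le\theta\le1-\varepsilon$. The threshold is $K^*=p/(2\theta)$ for $\theta\le1/2$ and $K^*=2(1-\theta)p$ for $\theta\ge1/2$. If $K\le(1-\varepsilon)K^*$, then with high probability the true factors are the unique sparsest factorization, up to order and signs. Neither their supports nor their number need be known. If $K\ge(1+\varepsilon)K^*$, then with high probability infinitely many factorizations have the true supports. For identifiable factors and fixed $p$, we also prove sparsistency and the oracle property for a logistic estimator that penalizes the number of active groups. The results do not provide an efficient algorithm.

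## 1 Introduction

Interaction models in genomics are fitted in order to be read. The Group Factorized High order Interactions Model (Group FHIM) of Purushotham, Min, Kuo and Gerstein [15] represents the interactions by group-sparse rank-one factors, discards the diagonal, and draws biological conclusions from the fitted factors. This presupposes that the interactions determine the factors.

The theory in [15] leaves this point open. It assumes a positive definite Fisher information for all the factor coordinates, which is impossible for $K\ge2$ because rotating the factors preserves the likelihood. It also assumes that the zero coefficients are found correctly, and lists a proof of this as future work. The underlying question goes back to Thurstone's principle of simple structure [22]: when do zeros in unknown positions single out the factors?

We answer this question for random supports. Counting parameters gives two obstacles. There cannot be more nonzero coefficients than pairs of features, and there must be enough zeros to stop the rotations. We show that, to first order, there is no other obstacle.

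The contributions are the following. (1) For generic values on independent random group supports, we find the sharp identifiability threshold at every density between $C_\varepsilon\log^2p/m$ and $1-\varepsilon$. In this range, factors with about $s\le p/2$ nonzero entries remain identifiable up to $K\approx p^2/(2s)$, which can be far larger than $p$. (2) We give a deterministic criterion that passes from local uniqueness with known supports to global uniqueness with unknown supports. (3) For fixed $p$, we derive sparsistency and oracle normality for a group-count version of Group FHIM, throughout the identifiable range.

## 2 Related Work

Factorized interactions were popularized by Rendle [17], and sparse versions were proposed in [16, 15]. Recovering $A$ from the off-diagonal part of $AA^T$ is also the identification problem of orthogonal factor analysis. Without sparsity, $AA^T$ is generically determined below Ledermann's bound, which is smaller than $p$ [12, 4]. The rotation is then usually fixed by prescribing zeros, for example in a triangle [2].

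The closest work concerns known supports. Drton, Grosdos, Portakal and Sturma [8] bound the dimension of a sparse factor model by allotting pairs of features to factors. Sturma, Kranzlmueller, Portakal and Drton [20] give sufficient graphical conditions for identifiability. Cui and Xu [6] characterize identifiability for a given block structure with orthogonality constraints.

For unknown supports, dictionary learning [19] and Varimax [18] have guarantees when there are many more rows than factors. Ng et al. [14] identify a square sparse mixing matrix from second moments under structural assumptions. Overlapping modules can also be sought in the graph of nonzero interactions, as in community detection [3]. That graph becomes almost complete once $K\gg p^2/s^2$, well before our threshold. We know of no earlier sharp threshold for random supports, even when the supports are given.

Our proof borrows several ideas. Establishing an expected dimension by specialization is the method of Alexander and Hirschowitz [1], and our monomial limits are in the spirit of Draisma [7]. Deducing uniqueness from the tangent space follows Chiantini and Ottaviani [5]. The use of a deleted group parallels Tanigawa's use of a deleted vertex in rigidity theory [21]. We also use the theory of noncommutative rank [9, 11]. The new step is a specialization that spreads the unknowns evenly over the equations, so that only an arbitrarily small fraction of the parameter count is lost.

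Section 3 fixes the notation and Section 4 defines the estimator. Section 5 states the results and Section 6 concludes. All proofs are in the Supplementary Materials that follow the references.

## 3 Notations and Problem Formulation

The $p=md\ge2$ features form $m$ disjoint groups of size $d\ge1$. The case $d=1$ is ordinary sparsity. The factors are the columns $a_1,\dots,a_K$ of $A\in\mathbb R^{p\times K}$.

Factor $k$ is active on a set $S_k$ of groups. Let $N(g)=\{k:g\in S_k\}$, and write $N(j)=N(g)$ for a row $j$ in group $g$. The *pattern* is $P=\{(j,k):k\in N(j)\}$, and $\mathbb R^P$ is the space of matrices supported in $P$. The same superscript notation is used for other coordinate subspaces. A property holds for *generic* $A\in\mathbb R^P$ if it holds outside a proper algebraic subset. A *random pattern of density* $\theta$ has independent events $\{g\in S_k\}$, each of probability $\theta$.

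Let $\operatorname{off}(\cdot)$ set the diagonal to zero. The interaction matrix and its derivative are
$$W_{OD}=\Phi(A)=\operatorname{off}(AA^T),\qquad J_A(X)=\operatorname{off}(AX^T+XA^T),\quad X\in\mathbb R^P .$$
The logistic model for $y\in\{-1,1\}$ is
$$\Pr(y\mid x)=\frac1{1+\exp\big(-y(\beta_0+\beta^Tx+x^T\Phi(A)x)\big)}.\tag{3.1}$$

## 4 Sparsest Group FHIM

We call $A\in\mathbb R^P$ *identifiable* if it has $|P|$ nonzero entries and the following holds. Whenever a real matrix $B$, with any number of columns, has at most $|P|$ nonzero entries and satisfies $\Phi(B)=\Phi(A)$, its nonzero columns are $\pm a_1,\dots,\pm a_K$ in some order. The competitor $B$ need not respect the groups.

The corresponding estimator replaces the $\ell_1/\ell_2$ penalty of [15] by a count. Let $L_n$ be the negative log-likelihood of $n$ samples. Let $\|\cdot\|_{\mathcal G}$ count nonzero group blocks, summed over columns. For a fixed $\bar K\ge K$, define
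$$(\hat\beta_0,\hat\beta,\hat A)\in\arg\min\;L_n(\beta_0,\beta,\Phi(B))+\lambda_n\big(\|\beta\|_{\mathcal G}+\|B\|_{\mathcal G}\big).\tag{4.1}$$
Here $B$ has $\bar K$ columns. The minimum is over a fixed closed ball about the origin that contains the true parameter in its interior.

## 5 Theoretical Properties

**Problem Setup:** Fix $\varepsilon\in(0,1/2]$ and let $C=C_\varepsilon$ be a sufficiently large constant. We consider random patterns with
$$\frac{C\log^2p}{m}\le\theta\le1-\varepsilon,\tag{5.1}$$
and put
$$\kappa=\kappa(\theta)=\begin{cases}1/(2\theta),&\theta\le1/2,\\ 2(1-\theta),&\theta\ge1/2.\end{cases}$$

### 5.1 The Identifiability Threshold

**Theorem 5.1.** *Under (5.1), each of the following holds with probability at least $1-1/p$ over the pattern.*

*(i) If $K\le(1-\varepsilon)\kappa p$, then generic $A\in\mathbb R^P$ is identifiable and $J_A$ is injective.*

*(ii) If $K\ge(1+\varepsilon)\kappa p$, then for generic $A\in\mathbb R^P$ infinitely many $B$ have support $P$ and satisfy $\Phi(B)=\Phi(A)$.*

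**Remark.** For $\theta\le1/2$ and $s=\theta p$, the threshold is $p^2/(2s)$. Near it, a typical interaction between two groups is a sum over about $s/2$ factors. For $1/2\le\theta\le1-\varepsilon$, slightly more than $K/2$ zeros per factor suffice. Zeros in random, unknown positions are then as effective, to first order, as the $K(K-1)/2$ prescribed zeros of the triangular convention. The theorem applies equally to a factor analysis covariance $AA^T+\Psi$ with unknown diagonal $\Psi$.

### 5.2 Local and Global Uniqueness

Theorem 5.1 rests on two results. The first contains most of the work.

**Theorem 5.2.** *Under (5.1), if $K\le(1-\varepsilon)\kappa p$, then with probability at least $1-p^{-5}$ the map $J_A$ is injective for generic $A\in\mathbb R^P$.*

The second concerns any fixed pattern with $m\ge3$ and nonempty supports. Consider these conditions on a generic $A\in\mathbb R^P$.

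(C1) After deleting the rows of any one group, the derivative map of the remaining pattern is injective.

(C2) For any groups $g,g'$, the columns in $N(g)\cup N(g')$ are linearly independent on the rows outside $g\cup g'$.

(C3) For any group $g$ and distinct $k,l\in N(g)$, the columns in $N(g)$ are linearly independent on the groups outside $S_k\cap S_l$.

**Theorem 5.3.** *Under (C1)–(C3), generic $A\in\mathbb R^P$ is identifiable and $J_A$ is injective.*

### 5.3 Asymptotic Oracle Properties when $n\to\infty$

**Theorem 5.4.** *Fix $p$, and let $A$ be identifiable with $J_A$ injective. Let the data be i.i.d. from (3.1), with $x$ bounded and with $1$, $x_i$, $x_ix_j$ $(i<j)$ linearly independent in $L^2$. Suppose $\lambda_n\to\infty$ and $\lambda_n/n\to0$. Then, with probability tending to one, (4.1) has exactly $K$ nonzero factors and selects exactly the active groups of $\beta$ and of every factor. After signs and order are aligned, $\sqrt n$ times its error on the active coordinates converges in law to $N(0,\mathcal I^{-1})$. Here $\mathcal I$ is the Fisher information of the model with known active groups, and it is positive definite.*

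**Remark.** Sparsistency and nonsingularity are conclusions here. Above the threshold, the factors cannot be estimated consistently even with known supports.

## 6 Conclusions

For random group supports satisfying (5.1) and generic values, sparsity identifies the factors of an interaction matrix up to the limit set by counting parameters. Three questions remain: (i) how close to this limit a polynomial-time algorithm can get; (ii) how stable the recovery is, which is what a version of Theorem 5.4 with growing $p$ would need; (iii) what the threshold is when factors have fewer than order $\log^2p$ active groups.

## References

[1] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.

[2] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Proc. Third Berkeley Symposium*, 1956.

[3] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In *EC*, 2012.

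[4] P. A. Bekker and J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra Appl.*, 1997.

[5] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[6] C. Cui and G. Xu. Statistical analysis of block structured latent variable models. arXiv:2608.10328, 2026.

[7] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.

[8] M. Drton, A. Grosdos, I. Portakal, and N. Sturma. Algebraic sparse factor analysis. *SIAM J. Appl. Algebra Geom.*, 2025.

[9] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 2004.

[10] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[11] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: theory and applications. *Found. Comput. Math.*, 2020.

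[12] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.

[13] E. L. Lehmann and G. Casella. *Theory of Point Estimation*. Springer, 1998.

[14] I. Ng, Y. Zheng, X. Dong, and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. In *NeurIPS*, 2023.

[15] S. Purushotham, M. R. Min, C.-C. J. Kuo, and M. Gerstein. Knowledge based factorized high order sparse learning models.

[16] S. Purushotham, M. R. Min, C.-C. J. Kuo, and R. Ostroff. Factorized sparse learning models with interpretable high order feature interactions. In *KDD*, 2014.

[17] S. Rendle. Factorization machines. In *ICDM*, 2010.

[18] K. Rohe and M. Zeng. Vintage factor analysis with Varimax performs statistical inference. *J. R. Stat. Soc. B*, 2023.

[19] D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012.

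[20] N. Sturma, M. Kranzlmueller, I. Portakal, and M. Drton. Matching criterion for identifiability in sparse factor analysis. Preprint, 2025.

[21] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 2015.

[22] L. L. Thurstone. *Multiple-Factor Analysis*. University of Chicago Press, 1947.

## Supplementary Materials

### A Proof of Theorem 5.3

If $J_A(X)=0$, then by (C1) $X$ vanishes outside every group, so $X=0$. Thus the complex Zariski closure $V_P$ of $\Phi(\mathbb C^P)$ is irreducible of dimension $|P|$.

Ignoring empty columns, there are finitely many entrywise patterns $P'$ with $|P'|\le|P|$. For generic $A$, the point $W=\Phi(A)$ is a smooth point of $V_P$, its tangent space is the image of $J_A$, and it lies in none of the varieties $V_{P'}$ that fail to contain $V_P$.

Let $\Phi(B)=W$, where $B$ has support $P'$ and $|P'|\le|P|$. Then $V_{P'}\supseteq V_P$. Irreducibility and $\dim V_{P'}\le|P'|$ give $V_{P'}=V_P$ and $|P'|=|P|$. In particular, no column of $B$ has exactly one nonzero entry, since deleting it would preserve $W$.

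Let $v$ be a nonzero column of $B$, and let $j\in\operatorname{supp}v$ lie in group $g$. Varying $v_j$ gives a curve in $V_P$. Hence some $X\in\mathbb R^P$ satisfies
$$J_A(X)=\operatorname{off}(ve_j^T+e_jv^T).$$
By (C1), $X$ vanishes outside $g$. For $j'\in g\setminus\{j\}$, the entries $(i,j')$ with $i\notin g$, together with (C2), show that row $j'$ of $X$ vanishes. Let $x^{(j)}\in\mathbb R^{N(j)}$ be row $j$ of $X$. Then $v$ agrees with $Ax^{(j)}$ except possibly in coordinate $j$.

By (C2), the vectors $x^{(j)}$, $j\in\operatorname{supp}v$, all equal one vector $x$. There are at least two such $j$, so $v=Ax$. If $x_k$ and $x_l$ were nonzero with $k\ne l$, every group meeting $\operatorname{supp}v$ would lie in $S_k\cap S_l$. Then (C3) would give $x=0$. So $v$ is a multiple of a single $a_k$.

The matrices $\operatorname{off}(a_ka_k^T)$ are linearly independent because $J_A$ is injective. Therefore, for each $k$, the squares of the multiples of $a_k$ occurring in $B$ sum to one. Since $|P'|=|P|$, each $a_k$ occurs exactly once. ∎

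### B Preliminaries

Throughout, constants depend only on $\varepsilon$. By (5.1), $p$ is large when $C$ is large. We will use
$$\theta\kappa\le\tfrac12,\qquad(2\theta-\theta^2)\kappa\le1,\qquad\theta\kappa\le1-\theta^2,\qquad 2\varepsilon\le\kappa\le p.\tag{B.1}$$
Set
$$\delta=\varepsilon/4,\qquad\theta_0=1/\lceil4/\delta\rceil,\qquad r=\lceil20\log p\rceil,\qquad L=\lceil8r/(\varepsilon\theta_0)\rceil,$$
$$M=\Big\lfloor\frac m{L+r/\theta_0}\Big\rfloor,\qquad q=Md,\qquad K_0=\lfloor(1-\delta)\kappa q\rfloor .$$
Since $L=O(\log p)$, we have $\theta M\ge C'\log p$, where $C'$ is as large as we wish. Also $Lq\ge(1-\delta)p$, and so $LK_0\ge(1-\varepsilon)\kappa p$.

We call $\theta\le\theta_0$ the *sparse case* and $\theta>\theta_0$ the *dense case*. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $p^{-20}$. Each proof uses at most $p^{10}$ such events. Unexplained bounds on the sizes of random sets are Chernoff bounds.

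Injectivity of a linear map that depends polynomially on parameters is a Zariski open condition. So one real or complex example proves it generically, and finitely many such conditions may be checked on different examples.

**Lemma B.1 (Matching).** *Suppose $n_0$ items are to be placed in bins of equal capacity, and each bin accepts each item independently with probability at least $\omega$. If the total capacity exceeds $n_0$ by the capacity of $w$ bins, greedy placement fails with probability at most $n_0e^{-\omega w}$.*

*Proof.* At each step at least $w$ bins have room. ∎

When the items are columns and the bins are groups of rows, a successful placement shows that the submatrix generically has full column rank.

The next lemma concerns a parking process. There are $M'$ bins with $d$ slots each, and $Q=M'd$. Each bin accepts each of $n_0$ items independently with probability $\omega$. Call these outcomes the *table*. Using only the table, we give each item an ordered list of slots in bins that accept it.

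In one *run*, each item arrives independently with probability $\pi$, independently of the table. In order, each arriving item takes the first empty slot on its list. If there is none, the item fails and leaves.

**Lemma B.2 (Balanced parking).** *Let $0<c<c'<1$ and $\pi n_0\le cQ$. The lists can be chosen so that:*

*(a) for every table, each slot stays empty with probability at least $(1-c')(1-\pi)$;*

*(b) over the table and the run, some item fails with probability at most $2n_0e^{-\gamma\omega M'}$, where $\gamma=\gamma(c,c')>0$.*

*Proof.* Define the lists recursively. Let $o_u(\sigma)$ be the probability, given the table, that one of the first $u$ items takes slot $\sigma$. Let $O_u=\{\sigma:o_{u-1}(\sigma)\le c'\}$. The list of item $u$ consists of its accepted slots in $O_u$, in a fixed order.

Outside $O_u$ we have $o_u=o_{u-1}$, and always $1-o_u\ge(1-o_{u-1})(1-\pi)$. This proves (a).

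Since $\sum_\sigma o_{u-1}(\sigma)\le cQ$, we have $|O_u|\ge(1-c/c')Q$. Condition on the table for the first $u-1$ items. The expected number of empty slots in $O_u$ just before item $u$ is at least $2\gamma_0Q$, where $2\gamma_0=(1-c')(1-c/c')$.

Adding one arrival enlarges the occupied set by at most one slot. Indeed, if two occupied sets are nested and differ in at most one slot, they remain so after any further arrival. The Doob martingale of the number of empty slots in $O_u$ therefore has increments at most one, and total conditional variance at most $\pi n_0\le Q$.

Freedman's inequality [10] bounds the probability of a one-sided deviation $t$ by $\exp(-t^2/(2Q+2t/3))$. So, except with probability $e^{-\gamma_0^2Q/3}$, at least $\gamma_0M'$ bins contain an empty slot of $O_u$. These bins all reject item $u$ with probability at most $e^{-\gamma_0\omega M'}$. Summing over $u$ proves (b). ∎

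We use the following published result.

**Lemma B.3** ([9], [11, Theorem 1.4]). *Let $B_1,\dots,B_t:\mathbb C^{n_1}\to\mathbb C^{n_2}$ satisfy $\dim\sum_iB_iE\ge\dim E$ for every subspace $E$. Then there are $D\ge1$ and complex $D\times D$ matrices $Z_i$ such that $\sum_iB_i\otimes Z_i$ is injective.*

The usual statement has $n_1=n_2$. For $n_1<n_2$, add $n_2-n_1$ coordinates to the domain, together with a basis of all maps from these coordinates to $\mathbb C^{n_2}$. The hypothesis persists, and we restrict the resulting map.

For the dense case, put $\kappa_1=(1-\delta/2)\kappa$. The continuous function $2(1-\theta)-\min(1,\kappa_1)$ has a positive minimum $\gamma_1$ on $[\theta_0,1-\varepsilon]$. Fix an integer $h$ with
$$h\ge4/\delta,\qquad e^{-h/6}\le\delta\theta_0/80,\qquad h^{-1}+h^{-1/2}\le\min(\varepsilon,\gamma_1).\tag{B.2}$$
Let $b=\lceil\kappa_1h\rceil$, so that $\theta b\le h/2$ and $b\le h/\theta_0$. Let $G$ be a real $h\times b$ Cauchy matrix, all of whose square minors are nonzero. For $\nu\subseteq[b]$, let $\Lambda_\nu$ be the span of the columns of $G$ indexed by $\nu$.

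**Lemma B.4.** *In the dense case, let $T\subseteq[h]$ and $\nu\subseteq[b]$ contain each element independently with probability $\theta$. For every subspace $V\subseteq\mathbb C^h$,*
$$\kappa_1\,\mathbb E\dim(V\cap\mathbb C^T)\le\dim V-\mathbb E\dim(V\cap\Lambda_\nu).$$

*Proof.* If a random set $F$ contains each coordinate with probability $\rho$, then any subspace $E$ satisfies
$$\mathbb E\dim(E\cap\mathbb C^F)\le\rho\dim E.\tag{B.3}$$
To see this, project $E$ injectively onto $\dim E$ coordinates and count those in $F$. Write $v=\dim V$.

Suppose $b\ge h$. Given $|\nu|=z\le h$, we may draw $\nu$ as a uniform $z$-subset of a uniform $h$-subset of $[b]$. Any $h$ columns of $G$ form a basis, so (B.3) bounds the conditional mean of $\dim(V\cap\Lambda_\nu)$ by $vz/h$. This bound is trivial for $z>h$. Thus $\mathbb E\dim(V\cap\Lambda_\nu)\le v\theta b/h\le v/2$. By (B.3), the left side of the lemma is at most $\kappa_1\theta v\le v/2$.

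Suppose $b<h$, so that $\kappa_1\le b/h<1$. Let $V_0=V\cap\operatorname{im}G$ have dimension $w$. By (B.3), $\mathbb E\dim(V\cap\Lambda_\nu)\le\theta w$.

The space $V_0$ projects injectively onto any $b$ coordinates. Condition on $z=h-|T|$. If $z\ge b$, then $V_0\cap\mathbb C^T=0$. Otherwise draw the complement of $T$ inside a uniform $b$-set and apply (B.3). In both cases the conditional mean of $\dim(V_0\cap\mathbb C^T)$ is at most $w(1-z/b)_+$. Since $\mathbb E|z-(1-\theta)h|\le\sqrt h$, (B.2) gives
$$\kappa_1\mathbb E\dim(V_0\cap\mathbb C^T)\le w\big[(b/h-1+\theta)_++h^{-1/2}\big]\le(1-\theta)w .$$
Finally, $\dim(V\cap\mathbb C^T)\le\dim(V_0\cap\mathbb C^T)+v-w$. So the left side of the lemma is at most $v-\theta w$. ∎

### C The Interactions between Two Blocks

**Lemma C.1.** *Let $I,I'$ each consist of $M$ groups. Let $U,Y'\in\mathbb R^{I\times K_0}$ and $U',Y\in\mathbb R^{I'\times K_0}$ be supported in four independent random patterns of density $\theta$. With probability at least $1-p^{-10}$, for generic $U,U'$,*
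$$UY^T+Y'U'^T=0\quad\Longrightarrow\quad Y=Y'=0.\tag{C.1}$$

*Proof.* For $j\in I'$, let $y_j$ be row $j$ of $Y$, and let $N(j)$ be its allowed support. Column $j$ of the equation is $Uy_j+Y'U'^Te_j=0$. We first construct subspaces $\Gamma_j\subseteq\mathbb R^I$ that will contain the limits of the terms $Uy_j$. We then show that the equations modulo $\Gamma_j$ force $Y'=0$. Finally we construct $U$.

**Step 1: the subspaces $\Gamma_j$.**

*Sparse case.* The items are the columns of $U$, the slots are the rows of $I$, and the table is the pattern of $U$. Each group of $I'$ defines a run, in which the columns of $N(j)$ arrive. Given the table, these runs are independent.

Apply Lemma B.2 with $\pi=\omega=\theta$, $c=(1-\delta)/2$ and $c'=1/2$. W.o.p. no item fails. In each run, each row stays empty with probability at least $(1-\delta/4)/2$. Let $\Gamma_{j,u}$ be the coordinate line of the slot taken by item $u$ in the run of $j$, or zero if $u$ does not arrive.

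*Dense case.* The items are bundles of $b$ columns of $U$. Add random columns to $U$ and $Y$ to complete the last bundle, which only strengthens the claim. There are $n_0\le(1-\delta/2)q/h+1$ items.

Form $\lfloor(1-\delta/4)M/h\rfloor$ disjoint $h$-tuples of groups of $I$. Split each tuple into $d$ *cells*, each containing one row from each of its groups. By Lemma B.1 with $\omega=\theta^{hb}$, w.o.p. each item gets its own cell on which all its entries are allowed.

From the other groups form $\lfloor\delta M/(4b)\rfloor$ disjoint $b$-tuples, and split each into $d$ slots of $b$ rows in the same way. A tuple accepts an item if all the corresponding entries are allowed, so $\omega=\theta^{b^2}$.

Item $u$ arrives in the run of $j$ if $|N(j)\cap u|>h$. This has probability $\pi\le e^{-h/6}\le1/16$. By (B.2), $\pi n_0\le Q/10$. Apply Lemma B.2 with $c=1/10$ and $c'=1/5$. W.o.p. no item fails, and each slot stays empty with probability at least $3/4$.

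Let $\Gamma_{j,u}$ be the copy of $\Lambda_{N(j)\cap u}$ in the cell of $u$, plus the coordinate subspace of the slot taken by $u$ if it arrives. When $u$ arrives, $\Gamma_{j,u}$ contains its whole cell.

In both cases, for fixed $j$, the spaces $\Gamma_{j,u}$ use disjoint coordinates. Put $\Gamma_j=\bigoplus_u\Gamma_{j,u}$.

**Step 2: for generic $U'$,**
$$Y'U'^Te_j\in\Gamma_j\ \text{ for all }j\in I'\quad\Longrightarrow\quad Y'=0.\tag{C.2}$$

This condition splits into one condition for each assigned cell and one for each other row of $I$. We may check them separately.

*A row $i$ outside the assigned cells.* This covers every row in the sparse case. W.o.p. at least $(1-\delta/2)M/2$ groups of $I'$ leave row $i$ empty. On their rows $j$, the hypothesis of (C.2) gives $(Y'U'^T)_{ij}=0$. By (B.1), row $i$ of $Y'$ has w.o.p. at most $(1-3\delta/4)q/2$ allowed entries. The pattern of $U'$ is independent of these sets. By Lemma B.1, the corresponding submatrix of $U'$ has full column rank, so row $i$ of $Y'$ vanishes.

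*The cell of an item $u$.* Give row $j\in I'$ the type $\nu_j=N(j)\cap u\subseteq[b]$. Give column $k$ of $Y'$ the type $T_k\subseteq[h]$ formed by its allowed entries in the cell. The rows of a cell lie in distinct groups, so the types have the laws in Lemma B.4. We need injectivity of
$$(\xi_k)_k\in\bigoplus_k\mathbb C^{T_k}\ \longmapsto\ \Big(\sum_kU'_{jk}\xi_k\bmod\Lambda_{\nu_j}\Big)_{j\in I'}.\tag{C.3}$$

We first build an injective system of this form of bounded size, with all coefficients allowed. Take $x_T=\lfloor H\kappa_1\Pr(T)\rfloor$ columns of type $T$ and $z_\nu=\lceil H\Pr(\nu)\rceil$ rows of type $\nu$. All type probabilities are bounded below. We can therefore fix a constant $H$ for which rounding changes each number by a relative amount of at most $\delta/16$.

For each row and column, take the map that sends the column's summand $\mathbb C^T$ naturally to the row's summand $\mathbb C^h/\Lambda_\nu$, and is zero on the other summands. Let $E$ be a subspace of the domain, and let $V\subseteq\mathbb C^h$ be the sum of its projections to the summands. Lemma B.4 gives
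$$\dim E\le\sum_Tx_T\dim(V\cap\mathbb C^T)\le\sum_\nu z_\nu\dim\big((V+\Lambda_\nu)/\Lambda_\nu\big).$$
The right side is the dimension of the sum of the images of $E$. Lemma B.3 now yields an injective system of the form (C.3), with $Dx_T$ columns of type $T$ and $Dz_\nu$ rows of type $\nu$. Call it a *tile*. Only finitely many data $(b,(x_T),(z_\nu))$ occur as $\theta$ varies, so the size of the tile is bounded in terms of $\varepsilon$.

W.o.p. there are at most $(1+\delta/16)(1-\delta)\kappa q\Pr(T)$ columns of type $T$, and at least $(1-\delta/16)M\Pr(\nu)$ groups of type $\nu$. The columns can thus be distributed among $\lceil(1-\delta/4)q/(DH)\rceil$ tiles. Some tiles may lack columns, which preserves their injectivity. Together the tiles need at most $(1-3\delta/16)q\Pr(\nu)+O(1)$ rows of type $\nu$.

Choose disjoint rows for the tiles one tile at a time. At every stage at least $\delta M\Pr(\nu)/16$ groups of type $\nu$ have an unused row. In the pattern of $U'$, each of these groups allows all columns of the current tile with probability bounded below, independently of the past. So w.o.p. enough suitable rows exist. Put the tile coefficients in these positions and zeros elsewhere. This makes (C.3) injective and proves (C.2).

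**Step 3: constructing $U$.**

Fix a real $U'$ satisfying (C.2). Let $\Gamma_j^u=\bigoplus_{u'\le u}\Gamma_{j,u'}$. Consider the following assertion, in which the subscript $>u$ restricts to the columns of the later items.

$(\mathrm H_u)$ The items after $u$ can be given allowed values such that the conditions
$$U_{>u}\,y_{j,>u}+Y'U'^Te_j\in\Gamma_j^u\qquad(j\in I')$$
force $Y'=0$ and all $y_{j,>u}=0$.

For the last item this is (C.2), and $(\mathrm H_0)$ is (C.1). We show that $(\mathrm H_u)$ implies $(\mathrm H_{u-1})$.

Give item $u$ the values $\tau^i$ times the identity on the $i$th slot of its list. In the dense case, also give it the values $G$ on its cell. Its other entries are zero. For each $j$, work modulo $\Gamma_j^{u-1}$. In the dense case, if $u$ arrives in the run of $j$, also work modulo the cell of $u$. This can only enlarge the solution space.

Suppose $u$ arrives and takes its $i$th slot. The earlier slots on its list lie in $\Gamma_j^{u-1}$. After division by $\tau^i$, which merely rescales unknowns of $y_j$, the columns in $N(j)\cap u$ converge as $\tau\to0$ to distinct coordinate vectors of the slot taken. If $u$ does not arrive, then $N(j)\cap u$ is empty in the sparse case. In the dense case its columns converge to at most $h$ distinct columns of $G$.

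In every case the limit vectors are independent in the quotient and lie in $\Gamma_{j,u}$. The limit system is therefore injective: $(\mathrm H_u)$ forces all the other unknowns to vanish, and independence does the same for those of item $u$. Injectivity persists for small $\tau\neq0$. This proves $(\mathrm H_{u-1})$. ∎

### D Proof of Theorem 5.2

Injectivity is inherited when factors are deleted. We may thus assume $K=LK_0$, and split the factors into $L$ classes of size $K_0$. Choose disjoint *main blocks* $R_1,\dots,R_L$ of $M$ groups each, and *reserve blocks* $Z_1,\dots,Z_r$ of $M/\theta_0$ groups each. Some groups may be left over.

**Step 1: choosing $A$.** Put $\mu=\lceil\theta_0/\theta\rceil\le1/\theta$. For each factor $k$ and each $\ell\le r$, choose a row $\phi_\ell(k)$ of $Z_\ell$ on which $k$ is active, so that:

(a) each row receives at most $\mu$ factors of each class;

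(b) two factors of the same class share at most one chosen row;

(c) the pairs $(\phi_1(k),\phi_2(k))$ are all distinct.

Make the choices greedily, in order of $\ell$ and then of $k$. Condition (a) excludes at most $K_0/\mu\le q/(2\theta_0)$ rows, which is half of $Z_\ell$. Conditions (b) and (c) exclude at most $(r+L)\mu\le M/4$ more. So at least $M/4$ groups contain a permitted row. The activity of $k$ on $Z_\ell$ has not yet been examined, and hence the choice fails with probability at most $e^{-\theta M/4}$. All these choices depend only on the pattern in the reserve blocks.

Set $A_{\phi_\ell(k),k}=1$. Let the submatrix $A_t$, with rows in $R_t$ and columns in class $t$, be generic on its pattern. Set all other entries to zero. It suffices to prove that $J_A$ is injective on $\mathbb R^P$ for this $A$.

Let $N_t(i)$ be the part of $N(i)$ in class $t$. For rows $i,i'$ outside the main blocks, (B.1) gives, w.o.p.,
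$$|N_t(i)|\le q/2,\qquad|N_t(i)\cup N_t(i')|\le(1-\delta/2)q.$$
By Lemma B.1,
$$\text{the columns of }A_t\text{ in }N_t(i)\cup N_t(i')\text{ are linearly independent.}\tag{D.1}$$

**Step 2: the main blocks.** Suppose $J_A(X)=0$. For $t\ne t'$, the equations on $R_t\times R_{t'}$ are exactly those of Lemma C.1, with $U=A_t$ and $U'=A_{t'}$. Thus the rows of $X$ in $R_t$ vanish outside class $t$.

Fix $t$. For $k$ in class $t$, let $\xi_k$ be column $k$ of $X$ restricted to $R_t$. For a row $i$ outside the main blocks, let $x_i\in\mathbb R^{N_t(i)}$ be row $i$ of $X$ restricted to class $t$. Let $F_i$ be the set of factors of class $t$ assigned to $i$. The equations on $R_t\times\{i\}$ read
$$A_tx_i+\sum_{k\in F_i}\xi_k=0.\tag{D.2}$$

**Step 3: each $\xi_k$ equals $\alpha_kA_te_k$ for a scalar $\alpha_k$.**

*Sparse case.* Here $\mu\theta\le2\theta_0\le1/8$. W.o.p. at least $3M/4$ groups of $R_t$ are inactive for every factor in $F_i$. By Lemma B.1, the columns in $N_t(i)\setminus F_i$ are independent on these groups. Restricting (D.2) to them shows that $x_i$ is supported in $F_i$.

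Consequently, if $k$ is the only factor of $F_i$ active on a row $j$ of $R_t$, then $X_{jk}/A_{jk}=-X_{ik}$.

Take two rows $j,j'$ of $R_t$ on which $k$ is active. For each $\ell$, with probability at least $3/4$ no other factor of $F_{\phi_\ell(k)}$ is active on either row. By (b), these events are independent over $\ell$. Except with probability $4^{-r}\le p^{-20}$, one of them occurs, and then $X_{jk}/A_{jk}=X_{j'k}/A_{j'k}$. This proves the claim.

*Dense case.* Here $\mu=1$, so (D.2) gives $\xi_k=-A_tx_{\phi_\ell(k)}$ for every $\ell$. By (D.1), the vectors $x_{\phi_\ell(k)}$ all equal one vector $x$, supported in $\bigcap_\ell N_t(\phi_\ell(k))$.

Choose a constant $r_0$ with $(1-\varepsilon)^{r_0}\le\varepsilon\theta_0/4$. For large $p$ we have $r_0\le r$. Any $r_0$ given distinct groups share more than $\varepsilon q/2$ factors of class $t$ with probability at most $e^{-\varepsilon q/12}$. A union bound over at most $p^{r_0}$ tuples shows that w.o.p. the intersection above has size at most $\varepsilon q/2$.

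W.o.p. factor $k$ is inactive on at least $3\varepsilon M/4$ groups of $R_t$. By Lemma B.1, the other columns in the intersection are independent on these groups. Since $\xi_k$ vanishes there, $x$ is supported in $\{k\}$. This proves the claim.

**Step 4: the scalars.** By (D.2) and (D.1), $X_{ik}=-\alpha_kA_{ik}$ for every row $i$ outside the main blocks and every $k$. By (c), the entry of $J_A(X)$ at $(\phi_1(k),\phi_2(k))$ equals $-2\alpha_k$. So all $\alpha_k$ vanish and $X=0$.

The total failure probability is at most $(L^2+1)p^{-10}\le p^{-5}$. ∎

### E Proof of Theorem 5.1

(i) We verify the conditions of Theorem 5.3.

For (C1), delete one group and apply Theorem 5.2 with $\varepsilon/2$ in place of $\varepsilon$. Over all deleted groups, the failure probability is at most $m(p/2)^{-5}$.

For (C2), (B.1) gives $|N(g)\cup N(g')|\le(1-\varepsilon/2)p$ w.o.p. Apply Lemma B.1 to the groups other than $g,g'$.

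For (C3), w.o.p. both $S_k\setminus S_l$ and $S_l\setminus S_k$ are nonempty, and at least $(1-\varepsilon/4)(1-\theta^2)m$ groups lie outside $S_k\cap S_l$. By (B.1), w.o.p. $|N(g)|\le(1-\varepsilon/2)(1-\theta^2)p$. Match $k$ and $l$ to groups in the two differences. Match the rest of $N(g)$ to the remaining groups outside $S_k\cap S_l$ by Lemma B.1, using $1-\theta^2\ge\varepsilon$.

The total failure probability is below $1/p$.

(ii) W.o.p. $|P|\ge(1-\varepsilon^2/4)\theta pK$.

Suppose $\theta\le1/2$ or $K>p$. Then $\theta K/p\ge1/2+\varepsilon/4$. This is immediate for $\theta\le1/2$, and otherwise follows from
$$\theta K/p\ge\max\{\theta,\,2(1+\varepsilon)\theta(1-\theta)\}.$$
Hence $|P|>\binom p2$.

In the remaining case, $\theta>1/2$ and $K\le p$. The matrices $AA^T$ lie in a set of dimension
$$pK-\binom K2\le K\big(\theta p-\varepsilon^2p+\tfrac12\big)<|P|.$$

In either case $J_A$ has rank less than $|P|$. At a generic $A$ the rank is locally constant, so the fiber of $\Phi$ through $A$ contains a manifold of positive dimension. Its points near $A$ have support exactly $P$. ∎

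### F Proof of Theorem 5.4

The unfactorized model in $(\beta_0,\beta,W_{OD})$ is a regular logistic regression. So the value of $L_n$ at the truth exceeds its infimum by $O_P(1)$.

Compare the objective (4.1) at the estimate and at the truth. Since $\lambda_n\to\infty$, the estimate has no more nonzero blocks than the truth, with probability tending to one. Since $\lambda_n=o(n)$, the uniform law of large numbers gives $(\hat\beta_0,\hat\beta,\Phi(\hat A))\to(\beta_0,\beta,\Phi(A))$ in probability.

With probability tending to one, $\hat\beta$ therefore contains all the true active groups, and so $\|\hat A\|_{\mathcal G}\le\|A\|_{\mathcal G}$. The bounded matrices satisfying this inequality form a compact set, and each has at most $|P|$ nonzero entries. Identifiability now implies that $\hat A$ approaches the set of signed column permutations of $[A,0]$. Hence the estimate contains every true block, and by the count it contains no other.

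On this event the aligned estimate is a consistent interior local maximizer of the likelihood in the model with known active groups. The Fisher information of that model is positive definite, because the information of the unfactorized model is positive definite and $J_A$ is injective. The standard Taylor expansion of the score at a consistent root [13, Chapter 6] gives the stated normal limit. ∎
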